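\documentclass[12pt]{article}

\usepackage{latexsym}
\usepackage{amsmath,amsfonts}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title{A Local Proof of the Deviation Bounds \\ for Wavelet Shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the {\it deviation bounds} of Hong and Birget for
the maximum and the average square error of wavelet shrinkage. The setting is
theirs: a H\"older signal, $2^J$ equally spaced samples, independent bounded
noise of mean zero, and Haar or interval wavelets. We fix a point and subtract
from the data the Taylor polynomial of the signal at that point. The bounds
then follow from one estimate of an inner product and one geometric sum.
The only probabilistic tool is Hoeffding's inequality, the signal is never
expanded in a wavelet series, and hard and soft thresholding are treated
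together.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

An unknown {\it signal} $f: [0,1] \to {\mathbb R}$ is to be estimated from the
{\it noisy samples}
$$y_i = f_i + e_i, \qquad f_i = f(i/n), \qquad 1 \leq i \leq n = 2^J.$$
We write $\log$ for $\log_2$. Two hypotheses are in force throughout.

\smallskip

\noindent $\bullet$ \ The signal lies in a H\"older class
$\Lambda^{\alpha}(M)$, with $\alpha, M > 0$.

\smallskip

\noindent $\bullet$ \ The $e_i$ are independent random variables with
${\mathbf E}[e_i] = 0$ and $|e_i| \leq b/2$, where $b>0$. They need not be
identically distributed.

\medskip

The {\it H\"older classes} are those of \cite{HB}. If $\alpha \leq 1$, then
$f \in \Lambda^{\alpha}(M)$ means that $|f(s)-f(t)| \leq M|s-t|^{\alpha}$ on
$[0,1]$. If $\alpha > 1$, it means that $f$ has $\lfloor \alpha \rfloor$
derivatives, that $|f'| \leq M$, and that
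$$|f^{(\lfloor \alpha \rfloor)}(s) - f^{(\lfloor \alpha \rfloor)}(t)|
  \ \leq \ M |s-t|^{\alpha - \lfloor \alpha \rfloor} \qquad (s \neq t).$$

For a vector $v = (v_1, \ldots, v_n)$, let $\overline{v}$ be the step function
equal to $v_i$ on $(\frac{i-1}{n}, \frac{i}{n}]$, and let
$\langle \cdot , \cdot \rangle$ be the inner product of $L^2[0,1]$.
The {\bf wavelet shrinkage algorithm} of Donoho and Johnstone \cite{DJ}, in the
form given in \cite[Section 2.1 and formula (2)]{HB}, has the following steps.

\smallskip

\noindent (Step 0) \ Put $N = \lceil \alpha \rceil$. If $N=1$, take the Haar
system and $J_0 = 0$. If $N>1$, take the interval system of \cite{CDJV},
\cite{CDV} with $N$ vanishing moments, and $J_0 = 1 + \lceil \log(2N-1) \rceil$.

\smallskip

\noindent (Step 1) \ Compute $\langle \overline{y}, \varphi_{J_0,k} \rangle$ and
$d_{j,k} = \langle \overline{y}, \psi_{j,k} \rangle$ for $J_0 \leq j < J$,
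where the $\varphi_{j,k}$ are the scaling functions and the $\psi_{j,k}$ are
the wavelets.

\smallskip

\noindent (Step 2) \ Given a threshold $\lambda > 0$, put $\tilde d_{j,k} = 0$
if $|d_{j,k}| \leq \lambda$. Otherwise put $\tilde d_{j,k} = d_{j,k}$
({\it hard thresholding}) or
$\tilde d_{j,k} = d_{j,k} - \lambda \, {\rm sign}(d_{j,k})$
({\it soft thresholding}). With either rule,
$|\tilde d_{j,k} - d_{j,k}| \leq \lambda$ for all $j,k$.

\smallskip

\noindent (Step 3) \ Return the estimates $\tilde y_i = \tilde y(i/n)$, where
\begin{equation} \label{estimator}
\tilde y \ = \ \sum_k \langle \overline{y}, \varphi_{J_0,k} \rangle \,
\varphi_{J_0,k} \ + \ \sum_{j=J_0}^{J-1} \sum_k \tilde d_{j,k} \, \psi_{j,k}.
\end{equation}

Wavelet shrinkage was analysed for Gaussian noise in \cite{DJ}, \cite{Do},
\cite{DJKP}. Averkamp and Houdr\'e \cite{AH1}, \cite{AH2} studied its expected
square error for other distributions, including bounded ones. Hong and Birget
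\cite{HB} obtained deviation bounds for bounded noise, by cutting the noise into
blocks and applying Talagrand's isoperimetric theorem.

The shortest earlier route to such bounds that we know is the method of Donoho
\cite{Do} and of Donoho, Johnstone, Kerkyacharian and Picard \cite{DJKP}.
A union bound shows that, with high probability, all the coefficients of the
noise are below the threshold. With Hoeffding's inequality in place of the
Gaussian tail bound, this already makes Talagrand's theorem unnecessary.
We use this standard step too. The method then goes through the wavelet
coefficients $\theta_{j,k}$ of the signal. One proves the soft thresholding
inequality $|\tilde d_{j,k} - \theta_{j,k}| \leq \min(|\theta_{j,k}|, 2\lambda)$
and the decay of the $\theta_{j,k}$, and sums over the coarse and the fine
levels separately. For interval wavelets one must also sum the sampling errors
and the levels $j \geq J$, using the convergence of the wavelet series of $f$.

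We replace this second part by a local argument. Fix $x$, and let $p$ be the
Taylor polynomial of $f$ at $x$. We bound $\langle \overline{y} - p, g \rangle$
for a basis function $g$ located at $x$ (Lemma \ref{local}). For wavelets, the
bound shows that the fine levels contribute exactly zero to $\tilde y(x)$.
For scaling functions, the same bound controls the bias, the sampling error and
the noise together.

The ingredients of this argument are known. Subtracting a Taylor polynomial is
the classical way to estimate a wavelet coefficient \cite{Da}; see Cai
\cite{Cai} for such estimates in pointwise risk bounds. The closest earlier
argument is that of Gin\'e and Nickl \cite{GN}, who bound the maximum error of a
hard thresholding density estimator by comparing it with a linear projection
estimator. We borrow this comparison. Our simplification is that one inequality
both justifies the comparison and bounds the error of the projection.

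\medskip

\noindent {\bf Theorem.} \
{\em Let $f \in \Lambda^{\alpha}(M)$, and let the $e_i$ be independent, of mean
zero, with $|e_i| \leq b/2$. Apply Steps 0--3 with hard or soft thresholding at
$$\lambda \ = \ \lambda_{n,\delta} \ = \ C_{\varphi} \, b \,
\left(1 + 2\sqrt{(1+\delta)\ln 2} \, \right) \sqrt{\frac{\log n}{n}},$$
where $C_{\varphi} \geq 1$ is any constant depending only on the wavelet system.
There is $c>0$, depending only on $b$, $M$ and $\alpha$, such that for all
$n = 2^J > 2^{J_0}$ and all $\delta > 0$,
$${\mathbf P}\left( \max_{1 \leq i \leq n} (\tilde y_i - f_i)^2 \ \leq \
c \, (1+\delta) \left(\frac{\log n}{n}\right)^{\frac{2\alpha}{1+2\alpha}}
\right) \ \geq \ 1 - \frac{8}{n^{1+2\delta}}.$$
The same holds with $\frac{1}{n}\sum_{i=1}^n (\tilde y_i - f_i)^2$ in place of
the maximum.}

\medskip

This contains the main theorem of \cite{HB}, with the same threshold and with
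$c_1 = c_2 = c$. The probability stated there is $1 - 9/n^{1+\delta}$, for
$n \geq n_0$, where $n_0 = 2^9$ if $\alpha \leq 1$ and
$n_0 = (4\alpha+2)^{2\alpha+2}(\log(4\alpha+2))^2$ if $\alpha > 1$.
Our range of $n$ is larger, since $2^{J_0} < 8\alpha + 4 \leq n_0$.
For $\alpha = 2$ it begins at $n=16$, whereas $n_0 > 10^7$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}

\subsection{Wavelets and polynomials}

For $j \geq J_0$ we call $\varphi_{j,k}$ and $\psi_{j,k}$ $(0 \leq k < 2^j)$ the
{\it basis functions of level $j$}. We need three properties. They are
immediate for the Haar system, and they belong to the construction of the
interval system \cite[Section 4]{CDV}.

\medskip

\noindent (W1) \ The families $(\varphi_{j,k})_k$ and $(\psi_{j,k})_k$ are
orthonormal bases of spaces $V_j$ and $W_j$, and $V_{j+1}$ is the orthogonal sum
of $V_j$ and $W_j$.

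\smallskip

\noindent (W2) \ The polynomials of degree less than $N$ lie in $V_{J_0}$.
Hence they lie in every $V_j$ and are orthogonal to every $\psi_{j,k}$.

\smallskip

\noindent (W3) \ There is a constant $L$, depending only on the system, such that
every basis function of level $j$ vanishes outside an interval of length at most
$L2^{-j}$, and
$$\sum_k |\varphi_{j,k}(x)| \leq L 2^{j/2}, \qquad
  \sum_k |\psi_{j,k}(x)| \leq L 2^{j/2} \qquad (0 < x \leq 1).$$

Property (W3) holds because every basis function of level $j$, including those
at the ends of the interval, is $2^{j/2} u(2^j x - l)$ for an integer $l$ and a
function $u$ from a fixed finite list of bounded, compactly supported functions.
The interval wavelets and scaling functions are continuous, and we take the Haar
functions left-continuous. So an identity in $V_j$ holds at every point of
$(0,1]$.

Let $P_m$ be the orthogonal projection onto $V_m$. By (W1),
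\begin{equation} \label{projection}
P_m v \ = \ \sum_k \langle v, \varphi_{m,k} \rangle \, \varphi_{m,k}
\ = \ \sum_k \langle v, \varphi_{J_0,k} \rangle \, \varphi_{J_0,k}
 + \sum_{j=J_0}^{m-1} \sum_k \langle v, \psi_{j,k} \rangle \, \psi_{j,k}.
\end{equation}

The smoothness of the signal is used through the evident bound
$|\overline{f} - f| \leq M n^{-\min(\alpha,1)}$ on $(0,1]$, and through the
following form of Taylor's formula, which is checked in the Appendix.

\begin{lem} \label{taylor}
For $f \in \Lambda^{\alpha}(M)$ and $x \in [0,1]$, the Taylor polynomial $p$ of
$f$ at $x$ of order $N-1$ satisfies
$$|f(t) - p(t)| \ \leq \ M' |t-x|^{\alpha} \qquad (0 \leq t \leq 1),$$
where $M'$ depends only on $M$ and $\alpha$.
\end{lem}

\subsection{Hoeffding's inequality}

\begin{thm} \label{hoeffding}
(Hoeffding \cite[Theorem 2]{Ho}) \ If $X_1, \ldots, X_n$ are independent and of
mean zero, and $X_i$ takes its values in an interval of length $\ell_i$, then for
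$t>0$,
$${\mathbf P}\Big( \Big| \sum_i X_i \Big| > t \Big) \ \leq \
2 \exp\Big( -2t^2 \Big/ \sum_i \ell_i^2 \Big).$$
\end{thm}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Deviation bound for $\max_i (\tilde y_i - f_i)^2$}

We define an event $A$, depending only on the noise, and show that
\begin{itemize}
\item $A$ has probability at least $1 - 8/n^{1+2\delta}$;
\item on $A$, the required error bound holds at every point of $(0,1]$.
\end{itemize}

\subsection{The event $A$}

Let $A$ be the event that $|\langle \overline{e}, g \rangle| \leq \lambda/2$ for
all basis functions $g$ of level at most $J$.

\begin{lem} \label{event}
${\mathbf P}(A) \geq 1 - 8/n^{1+2\delta}$.
\end{lem}

\noindent {\bf Proof:} \ We have $\langle \overline{e}, g \rangle = \sum_i w_i e_i$
with $w_i = \int_{(i-1)/n}^{i/n} g$. By the Cauchy--Schwarz inequality,
$\sum_i w_i^2 \leq \frac{1}{n} \int_0^1 g^2 = \frac{1}{n}$. Since
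$n \lambda^2 \geq 4b^2 (1+\delta) \ln n$, Theorem \ref{hoeffding} with
$\ell_i = b|w_i|$ gives
$${\mathbf P}\big( |\langle \overline{e}, g \rangle| > \lambda/2 \big) \ \leq \
2 \exp\Big(-\frac{n\lambda^2}{2b^2}\Big) \ \leq \ \frac{2}{n^{2+2\delta}}.$$
There are fewer than $4n$ functions $g$ to consider. \hfill $\Box$

\subsection{Application of Taylor's formula}

Put $h = (\frac{\log n}{n})^{1/(1+2\alpha)}$. From $1 \leq \log n \leq n$ we get
$1/n \leq h \leq 1$ and $n^{-\min(\alpha,1)} \leq h^{\alpha}$. The definition of
$\lambda$ gives
\begin{equation} \label{lambda}
2b \, h^{\alpha + 1/2} \ \leq \ \lambda \ \leq \
3 C_{\varphi} b \sqrt{1+\delta} \ h^{\alpha + 1/2}.
\end{equation}
Fix $x \in (0,1]$, let $p$ be the polynomial of Lemma \ref{taylor}, and put
$K = \sqrt{L} \, (M + M' L^{\alpha})$.

\begin{lem} \label{local}
Let $g$ be a basis function of level $j \leq J$, with $2^{-j} \leq h$ and
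$g(x) \neq 0$. Then on $A$,
$$|\langle \overline{y} - p, \, g \rangle| \ \leq \
\lambda/2 + K h^{\alpha} 2^{-j/2}.$$
\end{lem}

\noindent {\bf Proof:} \ By (W3), $g$ vanishes outside an interval of length at
most $L2^{-j} \leq Lh$, and this interval contains $x$. On it,
$$|\overline{f} - p| \ \leq \ |\overline{f} - f| + |f - p| \ \leq \
M h^{\alpha} + M' (Lh)^{\alpha}.$$
Also $\int |g| \leq \sqrt{L 2^{-j}}$, by the Cauchy--Schwarz inequality. Hence
$|\langle \overline{f} - p, g \rangle| \leq K h^{\alpha} 2^{-j/2}$. The noise
adds at most $\lambda/2$. \hfill $\Box$

\begin{thm} \label{pointwise}
{\bf (Error at a point)} \ On $A$ we have
$(\tilde y(x) - f(x))^2 \leq c \, (1+\delta) \, h^{2\alpha}$, where $c$ depends
only on $b$, $M$ and $\alpha$.
\end{thm}

\noindent {\bf Proof:} \ Let $R = \max(2^{J_0}, K^2/b^2)$ and
$m = \min(J, \lceil \log(R/h) \rceil)$. Then
$$J_0 \leq m \leq J, \qquad 1/h \ \leq \ 2^m \ \leq \ 2R/h,$$
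so Lemma \ref{local} applies at the levels $m, \ldots, J$.

Suppose that $m \leq j < J$ and $\psi_{j,k}(x) \neq 0$. Then $m<J$, so
$2^j \geq R/h$. By (W2), Lemma \ref{local} and (\ref{lambda}),
$$|d_{j,k}| \ = \ |\langle \overline{y} - p, \psi_{j,k} \rangle| \ \leq \
\lambda/2 + b \, h^{\alpha+1/2} \ \leq \ \lambda,$$
and therefore $\tilde d_{j,k} = 0$. Thus the levels $j \geq m$ drop out of
(\ref{estimator}) at the point $x$. Comparing what remains with
(\ref{projection}) for $v = \overline{y}$, and subtracting
$f(x) = p(x) = (P_m p)(x)$, we find
$$\tilde y(x) - f(x) \ = \
\sum_k \langle \overline{y} - p, \varphi_{m,k} \rangle \, \varphi_{m,k}(x)
\ + \ \sum_{j=J_0}^{m-1} \sum_k (\tilde d_{j,k} - d_{j,k}) \, \psi_{j,k}(x).$$
Use Lemma \ref{local} in the first sum, and
$|\tilde d_{j,k} - d_{j,k}| \leq \lambda$ in the second. By (W3),
$$|\tilde y(x) - f(x)| \ \leq \
L K h^{\alpha} + L \lambda \Big( \frac{2^{m/2}}{2} + \sum_{j=J_0}^{m-1} 2^{j/2}
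\Big) \ \leq \ L K h^{\alpha} + 3 L \lambda \, 2^{m/2}.$$
By (\ref{lambda}) and $2^m \leq 2R/h$, the assertion holds with
$c = L^2 (K + 9 C_{\varphi} b \sqrt{2R})^2$. As $\alpha$ determines the wavelet
system, this constant depends only on $b$, $M$ and $\alpha$. \hfill $\Box$

\medskip

Neither $A$ nor $c$ depends on $x$. Taking $x = i/n$ for $i = 1, \ldots, n$ and
using Lemma \ref{event}, we obtain the deviation bound for the maximum square
error. An average is at most the maximum, so the Theorem of the Introduction is
proved.

\bigskip

\noindent {\bf Remark (matrix transforms).} \ In \cite{HB} the transform is also
described as an orthogonal matrix acting on $(y_1, \ldots, y_n)$. For the Haar
system this agrees with Steps 1--3. For the interval system the two descriptions
differ, because $\overline{y}$ need not lie in $V_J$, and we have followed the
explicit formulas of \cite{HB}.

The proof also covers every orthogonal matrix transform whose scaling vectors
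$(j \leq J)$ and wavelet vectors $(j<J)$ satisfy (W1)--(W3) on the grid
$\{i/n\}$, with $\langle u,v \rangle = \frac{1}{n} \sum_i u_i v_i$ and with $L$
independent of $n$. In Lemma \ref{event} take $w_i = g(i/n)/n$. In $K$ replace
$\sqrt{L}$ by $\sqrt{L+1}$, since an interval of length $L2^{-j}$ contains at
most $(L+1)2^{-j} n$ grid points. Nothing else changes.

Some condition like (W2) is necessary here. Suppose that a wavelet vector $\psi$
of level $J-1$ has nonzero sum. Take zero noise and the constant signal with
$\langle f, \psi \rangle = \lambda$. This coefficient is set to zero, so
$$\lambda \ = \ \langle f - \tilde y, \psi \rangle \ \leq \
\sqrt{2(L+1)/n} \ \max_i |\tilde y_i - f_i|,$$
and the maximum error is at least of order $\sqrt{\log n}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\bigskip

\bigskip

\noindent {\large \bf Appendix}

\bigskip

\noindent {\bf Proof of Lemma \ref{taylor}}

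\medskip

\noindent If $\alpha \leq 1$, then $p$ is the constant $f(x)$ and we take $M'=M$.
Let $\alpha > 1$ and $q = N-1$. If $\alpha$ is not an integer, then
$q = \lfloor \alpha \rfloor$, and Lagrange's form of the remainder gives
$$f(t) - p(t) = \big(f^{(q)}(\xi) - f^{(q)}(x)\big) \, (t-x)^q / q!$$
for some $\xi$ between $x$ and $t$. Again $M' = M$ suffices.

If $\alpha$ is an integer, then $\alpha = q+1$ and
$f(t) - p(t) = f^{(\alpha)}(\xi) (t-x)^{\alpha}/\alpha!$, so we need a bound on
$f^{(\alpha)}$. By the mean value theorem for finite differences, there is
$\zeta \in [0,1]$ with
$$q^{-q} f^{(\alpha)}(\zeta) \ = \
\sum_{i=0}^{q} (-1)^{q-i} \binom{q}{i} f'(i/q).$$
Since $|f'| \leq M$, we get $|f^{(\alpha)}(\zeta)| \leq (2q)^q M$. By the
definition of $\Lambda^{\alpha}(M)$, any two values of $f^{(\alpha)}$ differ by
at most $M$. So we can take $M' = (1 + (2q)^q) M$. \hfill $\Box$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
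\end{document}
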